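\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}
\title{\textbf{Worst-case convergence and maximal attainable accuracy of the BiCGStab method on symmetric positive definite systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The BiCGStab residual polynomial is the product of a BiCG polynomial and a stabilizing polynomial built from local residual minimizations. This work analyzes the worst-case behavior of that product for unpreconditioned symmetric positive definite systems, with the default shadow residual and in exact arithmetic. For condition number $\kappa$ and tolerance $\tau\le 1/2$, BiCGStab and BiCGStab($\ell$) with fixed $\ell$ reach the tolerance within $O(\kappa\log(1/\tau))$ iterations, whatever the dimension. The exponent of $\kappa$ is sharp. As $\kappa\to\infty$ there are systems that require $\kappa^{1-o(1)}\log(1/\tau)$ iterations, and on which the relative residual first grows to $\tau^{-\kappa^{1-o(1)}}$. In the worst case, stabilization therefore cancels the square root acceleration of Conjugate Gradients. In the standard rounding error model it follows that, for small tolerances, one admissible rounding error can destroy all accuracy of both classic and pipelined BiCGStab, with $\kappa$ bounded independently of the machine precision. A weaker convergence bound for BiCGStab is proved for normal matrices with positive definite symmetric part, provided the BiCG residuals exist and stay bounded.
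\end{abstract}
\end{frontmatter}

\section{Introduction}

Krylov subspace methods solve a linear system $Ax=b$ by generating residuals of the form $r_k=P(A)r_0$, where $r_0=b-Ax_0$ and $P$ is a polynomial with $P(0)=1$. If $A$ is symmetric positive definite (SPD) with condition number $\kappa$, the Conjugate Gradient (CG) method \cite{HS} reduces the $A$-norm of the error by a factor $\tau$ in $O(\sqrt\kappa\log(1/\tau))$ iterations. This dependence on $\kappa$ is optimal among matrix-vector algorithms \cite{DEM}. For unsymmetric systems a standard choice is BiCGStab \cite{vdV} or its extension BiCGStab($\ell$) \cite{SF}. Their residuals are
\[
 r_k=Q_k(A)\,\varphi_k(A)\,r_0 ,
\]
where $\varphi_k$ is the BiCG polynomial and the \emph{stabilizing polynomial} $Q_k$ is a product of locally minimizing factors.

The pipelined BiCGStab method of Cools and Vanroose \cite{CV} generates the same residuals in exact arithmetic while hiding global communication. Cools \cite{Cools} showed how its recurrences amplify local rounding errors, whereas the classic algorithm only adds them up. That study takes the accuracy of classic BiCGStab as its reference, and compares BiCGStab with CG on an SPD model problem. However, the local errors scale with the iterates, so the reference accuracy is governed by the largest intermediate iterate or residual \cite{SVF,G97}. Two questions therefore precede any a priori accuracy estimate. How long can BiCGStab run, and how large can its residuals become in the meantime?

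To our knowledge these questions have been open even for SPD matrices, where $\varphi_k$ is the CG polynomial. BiCGStab is usually described as BiCG combined with repeated GMRES(1) steps, which tend to smooth the convergence \cite{Templates}. Existing theory treats the accuracy of the computed BiCG coefficients \cite{SV}, gives a Petrov--Galerkin interpretation \cite{SS}, or studies the Lanczos factor of related methods \cite{Sonneveld}. The obstacle is $Q_k$. Each of its factors is optimal for one vector, but is then applied to all later vectors. For $\kappa\ge2$, bounding each factor by $\kappa-1$ and using the Chebyshev estimate for CG gives the convergence factor $(\sqrt\kappa-1)^2$, which is useful only if $\kappa<4$.

This work answers both questions for SPD systems, up to a factor $\kappa^{o(1)}$ in the iteration count and in the logarithm of the residual. Assume exact arithmetic, no preconditioner, and the default shadow residual $r_0$. Let $K_\ell(\kappa,\tau)$ be the largest number of iterations that BiCGStab($\ell$) needs to reach $\|r_k\|\le\tau\|r_0\|$, over SPD systems of any dimension with condition number at most $\kappa$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for fixed $\ell$ and $0<\tau\le1/2$,
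\begin{equation}\label{eq:main}
 \kappa^{1-o(1)}\log(1/\tau)\;\le\;K_\ell(\kappa,\tau)\;\le\;\bigl(2\lceil\log_2(1/\tau)\rceil+1\bigr)\kappa+\ell ,
\end{equation}
where $o(1)\to0$ as $\kappa\to\infty$, uniformly in $\tau$. The worst-case peak of the relative residual before the tolerance is reached lies between $\tau^{-\kappa^{1-o(1)}}$ and $\tau^{-O(\kappa)}$. Thus BiCGStab has the worst-case exponent of steepest descent, although its residual polynomial contains the CG polynomial as a factor.

The upper bound uses the fact that the reciprocal of a step length is a spectral mean, and that the step does not amplify components below this mean. This idea is familiar from the Barzilai--Borwein method \cite{Raydan,DL,LS,YY}. Those analyses follow a vector that changes only through the gradient steps, whereas here it is also changed by $\varphi_k$. We therefore count the zeros of $Q_k$ instead. The lower bound uses right-hand sides with exponentially graded components, whose effect on CG was studied by Beckermann and Kuijlaars \cite{BK}.

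Section~\ref{sec:upper} introduces the notation, proves the upper bound, and gives an extension to normal matrices. Section~\ref{sec:lower} constructs the slowly converging systems. Section~\ref{sec:accuracy} derives the consequences for the attainable accuracy of classic and pipelined BiCGStab. Conclusions follow in Section~\ref{sec:conclusions}.

\section{Convergence analysis of the BiCGStab algorithm}\label{sec:upper}

Matrices and vectors are real, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. Arithmetic is exact until Section~\ref{sec:accuracy}. Except in Section~\ref{sec:normal}, $A$ is SPD and the shadow residual is $r_0$.

\subsection{Polynomial formulation of the method}

Starting from $p_0=r_0$, classic BiCGStab computes
\begin{equation}\label{eq:rec}
\begin{aligned}
 q_k&=r_k-\alpha_kAp_k, & x_{k+1}&=x_k+\alpha_kp_k+\omega_kq_k,\\
 r_{k+1}&=q_k-\omega_kAq_k,\qquad & p_{k+1}&=r_{k+1}+\beta_k(p_k-\omega_kAp_k),
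\end{aligned}
\end{equation}
with
\[
 \alpha_k=\frac{(r_0,r_k)}{(r_0,Ap_k)},\qquad
 \omega_k=\frac{(q_k,Aq_k)}{(Aq_k,Aq_k)},\qquad
 \beta_k=\frac{\alpha_k}{\omega_k}\,\frac{(r_0,r_{k+1})}{(r_0,r_k)} .
\]
Let $\mu$ be the spectral measure defined by $\int f\,d\mu=(r_0,f(A)r_0)$. The CG polynomial $\varphi_k$ is the orthogonal polynomial of degree $k$ for $\mu$, normalized by $\varphi_k(0)=1$. It minimizes $\int\lambda^{-1}P^2\,d\mu$ over polynomials of degree at most $k$ with $P(0)=1$.

We use the standard polynomial description of BiCGStab($\ell$) \cite{vdV,SF}. For $k=\ell,2\ell,\dots$,
\begin{equation}\label{eq:poly}
 r_k=Q_k(A)\varphi_k(A)r_0,\qquad Q_k=P_k\,Q_{k-\ell},\qquad Q_0=1,
\end{equation}
where $P_k$ minimizes $\|P(A)Q_{k-\ell}(A)\varphi_k(A)r_0\|$ subject to $\deg P\le\ell$ and $P(0)=1$. For $\ell=1$ this is \eqref{eq:rec}, with $P_{k+1}(\lambda)=1-\omega_k\lambda$. Residual indices are always multiples of $\ell$, and each iteration costs two matrix-vector products. If a residual vanishes, all later ones are taken to be zero.

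\subsection{The zeros of the stabilizing polynomial}

Both bounds in \eqref{eq:main} rest on the following identity.

\begin{lemma}\label{lem:root}
If $r_k\ne0$, then $P_k$ has $\ell$ real zeros, all in $(\lambda_{\min}(A),\lambda_{\max}(A))$. If $\theta$ is one of them and $R(\lambda)=Q_k(\lambda)/(1-\lambda/\theta)$, then
\begin{equation}\label{eq:root}
 \int\lambda(\lambda-\theta)\,R^2\varphi_k^2\,d\mu=0 .
\end{equation}
\end{lemma}

\begin{proof}
The measure $\lambda\,Q_{k-\ell}^2\varphi_k^2\,d\mu$ has more than $\ell$ support points, since otherwise the minimum would be zero. By the normal equations, $P_k$ is orthogonal for this measure to all polynomials of degree less than $\ell$. It is therefore the orthogonal polynomial of degree $\ell$, which locates its zeros. Orthogonality to $P_k(\lambda)/(1-\lambda/\theta)$ is \eqref{eq:root}.
\end{proof}

In particular $Q_k$ has full degree. Since CG does not break down, neither does the stabilized method. The identity also shows that the residual is controlled by the spectrum below $\theta$.

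\begin{lemma}\label{lem:witness}
Let $\lambda_{\min}(A)=1$ and $\|r_0\|=1$. In the situation of Lemma~\ref{lem:root} there is a $\lambda\in[1,\theta)$ with $\|r_k\|\le\lambda\,|R(\lambda)|$.
\end{lemma}

\begin{proof}
Put $d\nu=R^2\varphi_k^2\,d\mu$. By \eqref{eq:root},
\[
 S:=\int_{\lambda<\theta}\lambda(\theta-\lambda)\,d\nu=\int_{\lambda>\theta}\lambda(\lambda-\theta)\,d\nu .
\]
We have $\theta-\lambda\le(\theta-1)\lambda$ for $\lambda\ge1$, and $\lambda-\theta\le\lambda$. Hence
\[
 \|r_k\|^2=\frac1{\theta^2}\int(\lambda-\theta)^2d\nu\le\frac{(\theta-1)S+S}{\theta^2}
 \le\int_{\lambda<\theta}\lambda\,d\nu=\int_{\lambda<\theta}(\lambda R)^2\,\lambda^{-1}\varphi_k^2\,d\mu .
\]
The optimality of CG gives $\int\lambda^{-1}\varphi_k^2\,d\mu\le\int\lambda^{-1}d\mu\le1$, and the claim follows.
\end{proof}

The next lemma bounds a polynomial whose zeros lie to the right of an arithmetic progression.

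\begin{lemma}\label{lem:binom}
Let $n\ge2$ be an integer, let $0\le u\le n$, and let $v_m\in[m,n]$ for $m=1,\dots,n-1$. Then $\prod_{m=1}^{n-1}|1-u/v_m|\le1$.
\end{lemma}

\begin{proof}
Put $y=u/n$. If $v_m\ge u$, then $|1-u/v_m|\le1-y$. Otherwise $|1-u/v_m|\le u/m-y=y(n-m)/m$. The second bound is nonincreasing in $m$. For some $p$, the product of the larger of the two bounds therefore equals
\[
 (1-y)^{n-1-p}\prod_{m=1}^p\frac{y(n-m)}m=\binom{n-1}{p}y^p(1-y)^{n-1-p}\le1 .\qedhere
\]
\end{proof}

\subsection{A convergence bound that is independent of the dimension}

\begin{theorem}\label{thm:upper}
Let $A$ be SPD with condition number at most $\kappa$, and let $\ell,a\ge1$ be integers. In exact arithmetic and with shadow residual $r_0$, BiCGStab($\ell$) satisfies
\begin{equation}\label{eq:upper}
 \|r_k\|\le\binom{2a}{a}^{-1}\|r_0\|\qquad\text{for some }k\le(2a+1)\kappa+\ell .
\end{equation}
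Every residual before the first such $k$ has norm at most $\sqrt\kappa\;2^{(2a+1)\kappa}\|r_0\|$.
\end{theorem}

\begin{proof}
Scale so that $\lambda_{\min}(A)=1$ and $\|r_0\|=1$. Let $K$ be a positive multiple of $\ell$ such that $\|r_k\|>\binom{2a}a^{-1}$ for all $k\le K$. Let $t_1\le\dots\le t_K$ be the zeros of $Q_K$, each labeled by the factor $P_k$ it comes from. We claim that
\begin{equation}\label{eq:count}
 t_j>\frac{j+a}{2a+1},\qquad j=1,\dots,K .
\end{equation}
Suppose not, and choose $j$ to minimize $h=t_j/(j+a)$. Then $h\le1/(2a+1)$, and $t_i\ge h(i+a)$ for all $i$. Let $P_k$ be the last factor that contributes one of $t_1,\dots,t_j$, and let $\theta$ be such a zero of $P_k$. Take $R$ and $\lambda$ from Lemma~\ref{lem:witness}, so that $1\le\lambda<t_j$.

The zeros of $R$ consist of the other $j-1$ members of $t_1,\dots,t_j$ and of further zeros that are at least $t_j$. The latter contribute factors of modulus at most one to $R(\lambda)$. The former, sorted as $t_1'\le\dots\le t'_{j-1}$, satisfy $h(i+a)\le t_i'\le h(j+a)$. Apply Lemma~\ref{lem:binom} with
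\[
 n=j+a,\qquad u=\lambda/h,\qquad v_m=m\ \ (m\le a),\qquad v_{a+i}=t_i'/h\ \ (i<j).
\]
Since $u\ge(2a+1)\lambda$ and $\lambda\ge1$, it gives
\[
 1\ge|R(\lambda)|\prod_{m=1}^a\Bigl(\frac um-1\Bigr)\ge|R(\lambda)|\prod_{m=1}^a\frac{\lambda(2a+1-m)}m=|R(\lambda)|\,\lambda^a\binom{2a}a .
\]
Hence $\|r_k\|\le\lambda|R(\lambda)|\le\binom{2a}a^{-1}$. This contradiction proves \eqref{eq:count}.

As $t_K\le\kappa$, we obtain $K<(2a+1)\kappa$, which proves \eqref{eq:upper}. Now let $n=\lceil(2a+1)\kappa\rceil$. For $\lambda\in[1,\kappa]$, \eqref{eq:count} gives $|1-\lambda/t_j|\le\max\{1,n/j-1\}$. Therefore $|Q_K(\lambda)|\le\max_p\binom{n-1}p\le2^{(2a+1)\kappa}$. Since $\|\varphi_K(A)r_0\|\le\sqrt\kappa$, the second assertion follows.
\end{proof}

Because $\binom{2a}a\ge2^a$, the choice $a=\lceil\log_2(1/\tau)\rceil$ gives the upper bound in \eqref{eq:main}.

\subsection{Extension to normal matrices and other shadow residuals}\label{sec:normal}

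The proof above uses only the boundedness of the CG residuals. A cruder count of the zeros covers a class of unsymmetric matrices. The exponent below is not claimed to be sharp.

\begin{proposition}\label{prop:normal}
Let $A$ be real and normal, with eigenvalues in $\{\operatorname{Re}\lambda\ge1,\ |\lambda|\le\gamma\}$. Take any shadow residual for which the BiCG polynomials $\varphi_1,\dots,\varphi_K$ are generated without breakdown, and put $\Gamma=\max_{k\le K}\|\varphi_k(A)r_0\|$. Then BiCGStab ($\ell=1$) satisfies, in exact arithmetic,
\[
 \min_{k\le K}\|r_k\|\le5\sqrt\gamma\;\Gamma\,\exp\bigl(-K/(10\gamma^8)\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that no residual vanishes. For an eigenvalue $\lambda$ put $t(\lambda)=|\lambda|^2/\operatorname{Re}\lambda\in[1,\gamma^2]$. Let $\nu_k$ be the spectral measure of $q_{k-1}=Q_{k-1}(A)\varphi_k(A)r_0$. Then $\theta_k:=1/\omega_{k-1}$ is the mean of $t$ for the measure $\operatorname{Re}\lambda\,d\nu_k$, so $\theta_k\in[1,\gamma^2]$.

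Define $S(u)=\sum_{j\le K,\ \theta_j\le u}1/\theta_j$, and choose $u\in[1,\gamma^2]$ to maximize $S(u)/u^3$. Then $S(u)\ge S(\gamma^2)/\gamma^6\ge K/\gamma^8$, and
\[
 \sum_{\theta_j\le u}\frac1{\theta_j^2}=\frac{S(u)}u+\int_0^u\frac{S(v)}{v^2}\,dv\le\frac{3S(u)}{2u}.
\]
Let $k\le K$ be the last index with $\theta_k\le u$, and let $t(\lambda)\le6u/5$. We use
\[
 \log|1-\lambda/\theta|^2\le\operatorname{Re}\lambda\,\bigl(t(\lambda)/\theta^2-2/\theta\bigr).
\]
The right-hand side is negative for $\theta>u$ and is always at least $-1$. Summing over $\theta_1,\dots,\theta_{k-1}$, and accounting for the missing term $\theta_k$, we find
\[
 \log|Q_{k-1}(\lambda)|^2\le1+\operatorname{Re}\lambda\,\bigl(\tfrac95-2\bigr)S(u)\le1-S(u)/5 .
\]
By Markov's inequality, the set $\{t\le6u/5\}$ carries at least one sixth of the measure $\operatorname{Re}\lambda\,d\nu_k$. Hence $\|r_k\|^2\le\|q_{k-1}\|^2\le\int\operatorname{Re}\lambda\,d\nu_k\le6\gamma\,e^{1-S(u)/5}\,\Gamma^2$.
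\end{proof}

\section{Slow convergence and residual growth for the BiCGStab method}\label{sec:lower}

This section shows that the exponent of $\kappa$ is sharp in both parts of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$, and for each $\ell\ge1$ a threshold $\kappa_0(\ell)$, such that the following holds. Let $\kappa\ge\kappa_0(\ell)$ and $0<\tau\le1/2$, and put
\[
 \kappa_*=\kappa\,\exp\bigl(-C(\log\kappa)^{2/3}(\log\log\kappa)^2\bigr).
\]
There exist a multiple $K\ge\kappa_*\log(1/\tau)$ of $\ell$, an SPD matrix $A$ of order at most $5K$ and condition number at most $\kappa$, and a vector $b$, for which BiCGStab($\ell$) with $x_0=0$ and shadow residual $r_0$ satisfies, in exact arithmetic,
\[
 \|r_k\|>\tau\|r_0\|\quad\text{for all }k\le K,\qquad\text{and}\qquad\|r_K\|\ge\tau^{-\kappa_*}\|r_0\| .
\]
\end{theorem}

The spectrum will consist of a part in $(0,1]$ and of bands $B_1,B_2,\dots$ at increasing heights, with rapidly decreasing weights. The iteration is divided into stages. In stage $i$ the band $B_i$ is just too light to attract a zero of the CG polynomial. It also has more points than the stabilizing polynomial can annihilate during that stage, and this keeps the zeros of $Q_k$ below the next band.

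Roughly, the $j$-th zero of $Q_k$ is then at most a constant times $j^s$, where $s$ is slightly larger than one. At the current band, $|Q_k|$ is at least about $\prod_{j<k}((k/j)^s-1)$. This product equals one for $s=1$ and grows exponentially for $s>1$.

\subsection{Construction of the linear system}

Set
\[
 \eta=(\log\kappa)^{-2/3},\quad H=\log\frac1\eta,\quad s=1+H\sqrt\eta,\quad
 \Lambda=e^{H^2/\eta},\quad\sigma=\frac{\eta^{12}}{\ell^2},\quad T=\log\frac1\tau .
\]
Throughout the section $\kappa$ is sufficiently large in terms of $\ell$, so that $\eta$ and $s-1$ are small and $H$ is large. All constants in $O(\cdot)$ are absolute. Define
\[
 \lambda_i=\Lambda e^{s\eta i},\qquad z_i=\lambda_ie^{\eta/2},\qquad
 d_i=\ell\,\lceil T\eta^{-2}e^{\eta i}\rceil,\qquad k_i=d_1+\dots+d_i,\qquad k_0=0 .
\]
Let $I$ be the largest index with $z_I\le\sigma\kappa$, and let $K=k_I$. Since $(s-1)\log\kappa=H/\eta$, we have $\eta I\ge\log\kappa-O(H^2/\eta)$. For a suitable $C$ this gives
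\begin{equation}\label{eq:dI}
 K\ge d_I\ge\kappa_*T .
\end{equation}

For $1\le i\le I$, \emph{stage $i$} consists of the iterations $k_{i-1}<k\le k_i$. The \emph{band} $B_i$ consists of $d_i+1$ equally spaced points from $\lambda_i$ to $\lambda_i(1+\eta/4)$. Write $n_{i,j}=d_i+\dots+d_j$ and
\[
 m_i=k_i-\sum_{j<i}|B_j|=d_i-i+1 .
\]
Since $T\ge\log2$, we have $d_i\ge\eta^{-2}/2$ and $d_j=d_ie^{\eta(j-i)}(1+O(\eta^2))$. Consequently
\begin{equation}\label{eq:sizes}
 k_i=O(d_i/\eta),\qquad d_1\le m_i\le d_i,\qquad \tfrac12\eta d_i\le m_{i+1}-m_i\le2\eta d_i-1 .
\end{equation}
Fixed powers of $k_i$ and $1/\eta$ can thus be absorbed in a factor $e^{O(d_i)}$. The weights of the bands are defined through
\[
 \Pi_i(\lambda)=\prod_{j<i}\,\prod_{\xi\in B_j}\Bigl(1-\frac\lambda\xi\Bigr),\qquad
 W_i(\lambda)=\lambda^{m_i}\,\Pi_i(\lambda),\qquad
 c_i=\frac{\exp(-H^{3/2}d_i)}{|W_i(\lambda_i)|}.
\]

The low part of the spectrum carries two probability measures. Let $i_0=\lceil2H/\eta\rceil$, which is less than $I$, and let $D=2k_{i_0}=O(\ell T\eta^{-5})$. The first measure is the classical worst case for residual minimization in degree $D$, cf.\ \cite{G79}. Take the $D+1$ extremal points of the Chebyshev polynomial of degree $D$ on $[\sigma,1]$, with Lagrange basis polynomials $L_0,\dots,L_D$. Let $\nu_1$ give them the masses $|L_j(0)|/E$, where $E=\sum_j|L_j(0)|$. The signs of $L_j(0)$ alternate, so $E$ is the modulus of that Chebyshev polynomial at zero. Thus $E\le e^{3D\sqrt\sigma}=e^{O(\eta T)}$, and interpolation gives
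\begin{equation}\label{eq:nu1}
 \Bigl(\int P^2d\nu_1\Bigr)^{1/2}\ge\int|P|\,d\nu_1\ge\frac1E\ge e^{-O(\eta T)}\qquad(\deg P\le D,\ P(0)=1).
\end{equation}
The second measure $\nu_2$ is uniform on the $K+1$ Gauss--Chebyshev nodes of $[1/2,1]$. Expansion in Chebyshev polynomials gives
\begin{equation}\label{eq:nu2}
 \max_{[1/2,1]}P^2\le(2\deg P+1)\int P^2d\nu_2\qquad(\deg P\le K).
\end{equation}

Finally, let $\mu$ be the sum of $\frac12\nu_1+\frac14\nu_2$ and of a mass $c_i^2$ at each point of $B_i$, $1\le i\le I$. Let $A$ be the diagonal matrix of the support points of $\mu$, and let $b$ contain the square roots of their masses. The spectrum lies in $[\sigma,\sigma\kappa]$. The order exceeds $K$ and is at most $(D+1)+(K+1)+(K+I)\le5K$.

\subsection{Growth of polynomials across the bands}

Two elementary facts are used repeatedly. First,
\begin{equation}\label{eq:sep}
 |1-\xi/\xi'|\ge\eta/5
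\end{equation}
whenever $\xi$ and $\xi'$ belong to different sets among $(0,1]$, $\{z_0\}$, $B_1$, $\{z_1\}$, $B_2,\dots$. Second, for $d+1$ equally spaced points spanning an interval of length $w$, the product of the distances from any one point to the others is at least
\begin{equation}\label{eq:equi}
 \min_p\,(w/d)^d\,p!\,(d-p)!\ge\bigl(w/(2e)\bigr)^d .
\end{equation}
We call a nonzero polynomial \emph{$i$-subordinate} if its zeros can be divided into groups $G_0,\dots,G_{i-1}$, where $G_j$ has at most $3d_{j+1}$ members, all in $[0,z_j]$. For example, $W_i$ is $i$-subordinate: put $B_j$ into $G_j$, and the zeros at the origin into $G_{i-1}$.

\begin{lemma}\label{lem:growth}
Let $1\le i\le j\le I$ and $\lambda\in B_j$.
\begin{itemize}
\item[(a)] If $\deg U\le d_i$, then
\[
 |U(\lambda)|\le e^{O(Hn_{i,j})}\max_{B_i}|U|,\qquad |U(0)|\le e^{O(Hd_i)}\max_{B_i}|U| .
\]
\item[(b)] If $F$ is $i$-subordinate, then $|F|$ is positive and nondecreasing on $[\lambda_i,\infty)$, and $|F(\lambda)|\le e^{O(Hn_{i,j})}|F(\lambda_i)|$.
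\item[(c)] For any fixed constant $C_1$ and sufficiently large $\kappa$,
\[
 \sum_{i<h\le I}|B_h|\,\Bigl(\frac{z_h\,c_h}{\lambda_i\,c_i}\Bigr)^2e^{C_1Hn_{i,h}}\le e^{-d_i}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\log(z_j/\lambda_i)\le2\eta(j-i+1)$ and $(j-i+1)d_i\le n_{i,j}$.

(a) By \eqref{eq:equi}, each Lagrange basis polynomial of $B_i$ has modulus at most $(8e\lambda/(\eta\lambda_i))^{d_i}$ at $\lambda$, and at most $(16e/\eta)^{d_i}$ at zero.

(b) All zeros $\zeta$ of $F$ lie below $\lambda_i$, which gives positivity and monotonicity. For $p\ge1$ we have $z_{i-p}/\lambda_i\le e^{-\eta p/2}$. Using $1/(1-e^{-y})\le1+1/y$, we obtain for $t\ge\lambda_i$
\[
 \frac{tF'(t)}{F(t)}=\sum_\zeta\frac1{1-\zeta/t}
 \le O(d_i)\sum_{p\ge1}e^{-\eta p}\Bigl(1+\frac2{\eta p}\Bigr)=O(Hd_i/\eta).
\]
Integrate with respect to $\log t$ from $\lambda_i$ to $\lambda$.

(c) By the monotonicity of $|W_i|$, \eqref{eq:sizes} and \eqref{eq:sep},
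\[
 \frac{c_i}{c_{i+1}}\ge\frac{|W_{i+1}(\lambda_{i+1})|}{|W_i(\lambda_{i+1})|}
 \ge\Lambda^{m_{i+1}-m_i}(\eta/5)^{d_i+1}\ge e^{H^2d_i/4}.
\]
Hence $c_h/c_i\le e^{-H^2n_{i,h-1}/4}\le e^{-H^2n_{i,h}/10}$ for $h>i$. The other factors in the $h$-th term are at most $e^{O(Hn_{i,h})}$. That term is therefore at most $e^{-H^2(h-i+1)d_i/10}$, and summation gives the claim.
\end{proof}

By part (c), the bands have total mass at most $(d_1+2)c_1^2\le1/4$. Thus $\|r_0\|\le1$.

\subsection{Locating the zeros of the CG polynomial}

\begin{lemma}\label{lem:cg}
If $1\le i\le I$ and $k\le k_i$, then all zeros of $\varphi_k$ lie in $(0,z_{i-1})$.
\end{lemma}

\begin{proof}
It suffices to prove that
\begin{equation}\label{eq:rayleigh}
 \int(\lambda-z_{i-1})P^2d\mu<0\qquad\text{for all }P\ne0\text{ with }\deg P<k_i .
\end{equation}
Indeed, each zero $\zeta$ of $\varphi_k$ is positive, and $P=\varphi_k/(\lambda-\zeta)$ satisfies $\int(\lambda-\zeta)P^2d\mu=0$.

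By \eqref{eq:nu2} we may normalize $P$ so that $\int_{\lambda<z_{i-1}}P^2d\mu=1$. Interpolate $P$ at the $k_i$ nodes formed by $B_1,\dots,B_{i-1}$ and a set $Y$ of $m_i$ equally spaced points spanning $[1/2,1]$. With $V(\lambda)=\Pi_i(\lambda)\prod_{y\in Y}(\lambda-y)$, this reads
\[
 P(\lambda)=V(\lambda)\sum_{\xi}\frac{P(\xi)}{V'(\xi)(\lambda-\xi)} .
\]
We bound the terms of the sum for $\lambda\ge\lambda_i$.

If $\xi\in Y$, then $P(\xi)^2\le8k_i$ by \eqref{eq:nu2}. Moreover $\lambda-\xi\ge1$, and $|V'(\xi)|\ge(4e)^{-m_i}(1-1/\Lambda)^{k_i}$ by \eqref{eq:equi}. The term has modulus at most $e^{O(d_i)}$.

If $\xi\in B_j$ with $j<i$, then
\[
 |P(\xi)|\le1/c_j=e^{H^{3/2}d_j}\,\lambda_j^{m_j}\,|\Pi_j(\lambda_j)| .
\]
In $V'(\xi)$ we estimate the factors from $B_j$ by \eqref{eq:equi} and those from later bands by \eqref{eq:sep}. Since also $(\lambda-\xi)/\xi\ge\eta/5$,
\[
 |V'(\xi)|(\lambda-\xi)\ge(\lambda_j/2)^{m_i}\,|\Pi_j(\lambda_j)|\,e^{-O(Hn_{j,i-1})}.
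\]
By \eqref{eq:sizes}, $\lambda_j^{m_i-m_j}\ge e^{H^2n_{j,i-1}/2}$. The term therefore has modulus at most $2^{m_i}$.

As $|V(\lambda)|\le|W_i(\lambda)|$, it follows that $|P(\lambda)|\le e^{O(d_i)}|W_i(\lambda)|$ for $\lambda\ge\lambda_i$. Lemma~\ref{lem:growth}(b) and the definition of $c_i$ give
\[
 c_j|P(\lambda)|\le\frac{c_j}{c_i}\exp\bigl(-H^{3/2}d_i+O(Hn_{i,j})\bigr)\qquad(\lambda\in B_j,\ j\ge i).
\]
Summing with Lemma~\ref{lem:growth}(c), we obtain $\int_{\lambda>z_{i-1}}\lambda P^2d\mu\le\lambda_ie^{-H^{3/2}d_i}$. On the other hand, \eqref{eq:sep} gives $\int_{\lambda<z_{i-1}}(z_{i-1}-\lambda)P^2d\mu\ge\eta z_{i-1}/5\ge\eta\lambda_i/10$. This proves \eqref{eq:rayleigh}.
\end{proof}

We recall two classical properties of orthogonal polynomials whose degree is less than the number of support points \cite[Sections 3.3 and 3.41]{Szego}. The zeros of $\varphi_k$ and $\varphi_{k+1}$ interlace, and the open interval between two consecutive zeros of $\varphi_k$ contains a support point of $\mu$.

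Let $k\le k_i$, and let $\zeta_1>\zeta_2>\cdots$ be the zeros of $\varphi_k$. Let $\xi_1>\xi_2>\cdots$ be the $k_i-m_i$ points of $B_1\cup\dots\cup B_{i-1}$. By Lemma~\ref{lem:cg}, the interval $(\zeta_{p+1},z_{i-1})$ contains at least $p$ support points. Hence, as far as these zeros exist,
\begin{equation}\label{eq:zeros}
 \zeta_1<z_{i-1},\qquad\zeta_{p+1}<\xi_p\ \ (1\le p\le k_i-m_i),\qquad\zeta_{p+1}<1\ \ (p>k_i-m_i).
\end{equation}

\subsection{Locating the zeros of the stabilizing polynomial}

\begin{lemma}\label{lem:stab}
Let $k$ be a multiple of $\ell$ in stage $i$. Then $F=Q_{k_{i-1}}\varphi_k$ is $i$-subordinate, $r_k\ne0$, and all zeros of $P_k$ lie in $(0,z_i)$.
\end{lemma}

\begin{proof}
We use induction on $i$. For $1\le j<i$, put into $G_j$ the $d_j$ zeros that the stabilizing polynomial received in stage $j$. Add the zeros $\zeta_{p+1}$ of $\varphi_k$ for which $\xi_p\in B_j$. At most $m_i$ zeros of $\varphi_k$ remain, and we put them into $G_{i-1}$. By the induction hypothesis and \eqref{eq:zeros}, $F$ is $i$-subordinate. The nonzero polynomial $Q_k/Q_{k_{i-1}}$ has degree at most $d_i$, so it cannot vanish on all of $B_i$. Hence $r_k\ne0$.

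Let $\theta$ be a zero of $P_k$, and suppose that $\theta\ge z_i$. In \eqref{eq:root} we have $R\varphi_k=FU$ with $\deg U<d_i$. Put
\[
 w=c_i\,|F(\lambda_i)|\max_{B_i}|U|>0 .
\]
The integrand in \eqref{eq:root} is nonpositive for $\lambda<z_i$. The point of $B_i$ at which $|U|$ is largest contributes at most $-\eta\lambda_i^2w^2/5$. By the three parts of Lemma~\ref{lem:growth}, all higher bands together contribute at most $e^{-d_i}\lambda_i^2w^2$. The integral is therefore negative, contradicting \eqref{eq:root}.
\end{proof}

\subsection{The size of the residuals}

\begin{lemma}\label{lem:large}
If $i_0<i\le I$ and $k$ is a multiple of $\ell$ in stage $i$, then $\|r_k\|\ge e^{d_i}$.
\end{lemma}

\begin{proof}
The polynomial $U=Q_k/Q_{k_{i-1}}$ has degree at most $d_i$ and $U(0)=1$. Consider the component of $r_k$ at the point of $B_i$ where $|U|$ is largest. Lemma~\ref{lem:growth}(a,b) gives
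\begin{equation}\label{eq:three}
 \|r_k\|\ge e^{-O(Hd_i)}\cdot c_i|\varphi_k(\lambda_i)|\cdot|Q_{k_{i-1}}(\lambda_i)| .
\end{equation}

\emph{The CG factor.} By interlacing, the $p$-th smallest zero of $\varphi_k$ is at most the $p$-th smallest zero of $\varphi_{k_{i-1}}$ for $p\le k_{i-1}$. The at most $d_i$ other zeros lie below $z_{i-1}$. Using \eqref{eq:zeros} for $\varphi_{k_{i-1}}$, with $i-1$ in place of $i$, we get
\[
 |\varphi_k(\lambda_i)|\ge(\eta/5)^{d_i}|\varphi_{k_{i-1}}(\lambda_i)|
 \ge(\eta/5)^{d_i+1}\,|\Pi_{i-1}(\lambda_i)|\,(\lambda_i/2)^{m_{i-1}-1}.
\]
Since $\lambda_i\le2\lambda_{i-1}$, we also have $|W_i(\lambda_i)|\le\lambda_i^{m_i}|\Pi_{i-1}(\lambda_i)|$. By \eqref{eq:sizes} and $\eta\log\kappa=\eta^{-1/2}$,
\begin{equation}\label{eq:cgfactor}
 \log\bigl(c_i|\varphi_k(\lambda_i)|\bigr)\ge-O(H^{3/2}d_i)-(m_i-m_{i-1}+1)\log\kappa\ge-O(d_i/\sqrt\eta).
\end{equation}

\emph{The stabilizing factor.} By Lemma~\ref{lem:stab},
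\[
 \log|Q_{k_{i-1}}(\lambda_i)|\ge\sum_{p=1}^{i-1}d_{i-p}\log\Bigl(\frac{\lambda_i}{z_{i-p}}-1\Bigr)
 \ge\sum_{p=1}^{i-1}d_{i-p}\Bigl(s\eta p-\frac\eta2+\log\bigl(1-e^{-\eta(p-1/2)}\bigr)\Bigr).
\]
Here $d_{i-p}=d_ie^{-\eta p}(1+O(\eta^2))$. Since $i-1\ge2H/\eta$,
\[
 \sum_{p=1}^{i-1}\eta p\,e^{-\eta p}\ge\frac1\eta-O(1),\qquad\sum_{p\ge1}\frac\eta2\,e^{-\eta p}=O(1).
\]
The function $g(y)=-e^{-y}\log(1-e^{-y})$ is positive and decreasing, with $\int_0^\infty g=1$. Therefore
\[
 -\sum_{p\ge1}e^{-\eta p}\log\bigl(1-e^{-\eta(p-1/2)}\bigr)\le\sum_{p\ge1}g\bigl(\eta(p-\tfrac12)\bigr)\le g(\eta/2)+\frac1\eta=\frac1\eta+O(H).
\]
Combining these sums yields
\begin{equation}\label{eq:qfactor}
 \log|Q_{k_{i-1}}(\lambda_i)|\ge d_i\Bigl(\frac{s-1}\eta-O(H)\Bigr)=d_i\Bigl(\frac H{\sqrt\eta}-O(H)\Bigr).
\end{equation}
From \eqref{eq:three}--\eqref{eq:qfactor} we conclude that $\log\|r_k\|\ge d_i(H-O(1))/\sqrt\eta\ge d_i$.
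\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Recall that $\|r_0\|\le1$. For $k\le k_{i_0}$, the polynomial $Q_k\varphi_k$ has degree at most $D$. By \eqref{eq:nu1} and $T\ge\log2$, we get $\|r_k\|\ge2^{-1/2}e^{-O(\eta T)}>e^{-T}=\tau$. For $k_{i_0}<k\le K$, Lemma~\ref{lem:large} gives $\|r_k\|>1$. Together with \eqref{eq:dI}, it also gives $\|r_K\|\ge e^{d_I}\ge\tau^{-\kappa_*}$.
\end{proof}

For fixed large $\kappa$ and $\tau\to0$, the ratio $\|r_K\|/\|r_0\|$ is unbounded. So no estimate of the form $\|r_k\|\le C(\kappa)\|r_0\|$ holds for all $k$ and all dimensions. This is why Theorem~\ref{thm:upper} is stated for the first iterate that meets the tolerance.

\section{Maximal attainable accuracy of classic and pipelined BiCGStab}\label{sec:accuracy}

\subsection{The gap between the true and the recursive residual}

We adopt the rounding error model of \cite{Cools}, with machine precision $\epsilon<1$ and bars denoting computed quantities. In this model each operation may commit any error within a given bound. For a vector sum the bound is $\|v+w-\mathrm{fl}(v+w)\|\le\epsilon(\|v\|+\|w\|)$. We call errors within these bounds \emph{admissible}.

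Two facts about classic and pipelined BiCGStab \cite[Algorithms 1 and 2]{Cools} are needed. In exact arithmetic they generate the same iterates. After initialization, the approximate solution is used only in its own update.

\begin{corollary}\label{cor:accuracy}
Let $\kappa\ge\kappa_0(1)$, $0<\tau\le1/2$ and $3\tau^{\kappa_*}\le\epsilon<1$. Apply unpreconditioned classic or pipelined BiCGStab, without residual replacement, to the system of Theorem~\ref{thm:lower}. Stop at the first $k$ with $\|\bar r_k\|\le\tau\|b\|$. There is an admissible choice of rounding errors, with only one inexact vector operation, for which the algorithm stops and returns $\bar x_k$ with
\[
 \|b-A\bar x_k\|>\|b\| .
\]
In particular, there is an absolute constant $\kappa_1$ such that this occurs on some SPD system of condition number at most $\kappa_1$ for every $\epsilon$ and every $\tau\le\sqrt\epsilon/2$.
\end{corollary}

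\begin{proof}
Let all operations be exact except the last addition in the update of $x_K$, which returns $(1+\epsilon)x_K$. This error is admissible. It changes no recursive residual, so by Theorems~\ref{thm:upper} and~\ref{thm:lower} the algorithm stops at some $k>K$. There $\bar x_k=x_k+\epsilon x_K$, and the residual gap is
\[
 (b-A\bar x_k)-\bar r_k=-\epsilon Ax_K=\epsilon(r_K-b).
\]
Hence $\|b-A\bar x_k\|\ge(\epsilon\tau^{-\kappa_*}-\epsilon-\tau)\|b\|>\|b\|$. For the last assertion, choose $\kappa_1\ge\kappa_0(1)$ so that the corresponding $\kappa_*$ is at least $2$.
\end{proof}

Within this model, a guarantee of any residual reduction on all SPD systems of condition number at most $\kappa$ therefore needs at least $\kappa^{1-o(1)}\log(1/\tau)$ digits. The corollary does not assert that a particular floating point implementation commits this pattern of errors.

\subsection{Comparison to the Conjugate Gradient method}

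The loss of accuracy in Corollary~\ref{cor:accuracy} differs from the amplification analyzed in \cite{Cools}. In the present setting, the exact coefficients $\alpha_k$ and $\beta_k$ are those of CG. If $\|A\|=1$, then $\alpha_k$ and $\omega_k$ lie in $(0,\kappa]$. A product of consecutive $\beta_k$ is the squared ratio of a later to an earlier CG residual norm, so it is also at most $\kappa$. All entries of the error propagation matrices of \cite{Cools} are then bounded by $\kappa^2$, however large the residual becomes. The loss enters through the size of the local errors themselves.

Its cause is the local minimization. The exact CG residuals never exceed $\sqrt\kappa\,\|r_0\|$. If $\omega_k$ in \eqref{eq:rec} is replaced by $\min\{\omega_k,2/\|A\|\}$, then $\varphi_k$ is unchanged and $|Q_k|\le1$ on the spectrum. The residual norms of this modified method are at most those of CG on every SPD system.

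\section{Conclusions}\label{sec:conclusions}

On unpreconditioned SPD systems, with the default shadow residual and in exact arithmetic, BiCGStab and BiCGStab($\ell$) with fixed $\ell$ reach a tolerance $\tau\le1/2$ in $O(\kappa\log(1/\tau))$ iterations, and the exponent of $\kappa$ cannot be lowered. Before that point, the stabilizing polynomial can make the residual exponentially large in $\kappa^{1-o(1)}$. As a result, even the classic algorithm admits no a priori accuracy bound that is polynomial in $\kappa$, the dimension and the iteration count in the standard rounding error model.

These are worst-case results. The systems of Section~\ref{sec:lower} have exponentially graded right-hand sides, and the threshold $\kappa_0(\ell)$ obtained from the proof is very large. It remains open whether the factor $\kappa^{o(1)}$ in \eqref{eq:main} can be removed, and whether a random shadow residual restores the square root dependence on $\kappa$.

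\end{document}
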